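\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ts}{\theta^\star}
\newcommand{\Wide}{\textsc{Wide}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Efficiency in Contextual Matroid Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits in which an action is a basis of a \emph{matroid}, such as a slate of $m$ items or a spanning tree. Only the total reward is observed, and an adaptive adversary chooses the $d$-dimensional item features. For $m\ge d$, the minimax regret over $T$ rounds is of order $d\sqrt T$, whereas the best known polynomial-time guarantee is $d^{3/2}\sqrt T$. We first show how to approximate the most uncertain basis, using a Gaussian comparison inequality for matroids. We then combine this routine with tests that revisit past items using later rewards. The result is a polynomial-time algorithm with regret $\tilde O(d^{3/4}\min\{m,d\}^{3/8}\sqrt T)$, which is always $\tilde O(d^{9/8}\sqrt T)$. Finally, under the bipartite planted clique conjecture, we prove that the exponent $9/8$ is optimal among polynomial-time algorithms that are \emph{stable}, a property that optimism, Thompson sampling and our algorithm all have.
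\end{abstract}

\section{Introduction}
In a linear contextual bandit, an \emph{agent} repeatedly picks an action from a changing menu and earns a noisy linear function of its features. Its \emph{regret} is the reward that it loses by not knowing this function. In recommendation and network design, an action is a \emph{set} of items that obeys a constraint, and its feature vector is the sum of the item features. \emph{Matroids} describe many such constraints. The menu is then exponentially large, although \textsc{Greedy} finds its best action once the reward function is known.

The difficulty depends on the feedback and on the menus. If the reward of each chosen item is revealed, one confidence interval per item is enough \citep{takemura}. If the menu never changes, the minimax rate can be reached with a linear optimization oracle \citep{gopalan}. We make neither assumption: the agent sees only the \emph{total} reward, and the menus may \emph{adapt} to the past.

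Two questions arise in this setting: 1$^\circ$ \emph{Can an efficient agent do better than Thompson sampling?} and 2$^\circ$ \emph{Can it reach the minimax rate?} Optimism has regret $\tilde O(d\sqrt T)$ \citep{dani,abbasi}, but it maximizes a Euclidean norm over the menu, which is NP-hard already for subsets of a given size \citep{kuroki}. Thompson sampling is efficient, with regret $\tilde O(d^{3/2}\sqrt T)$ \citep{agrawal}. To our knowledge, no better polynomial-time bound has been published for matroids of large rank. \citet{jin} recently determined the minimax rate for adaptive menus and asked whether it can be attained in polynomial time.

\paragraph{Our contributions}
We answer the first question for all matroids, lowering the exponent of $d$ from $3/2$ to $9/8$ (Theorem~\ref{thm:regret}). There are two steps. We approximate the norm maximization within a factor $O(d^{1/4})$ (Theorem~\ref{thm:wide}). We then design an estimator for which the regret grows with only the \emph{square root} of this factor.

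We answer the second question in the negative, with the same exponent $9/8$ and already for choosing $m$ items out of $n$ (Theorem~\ref{thm:lower}). This lower bound has two restrictions. It assumes that bipartite planted clique is hard, and it covers only \emph{stable} agents, whose decisions in each run are determined by a small fraction of the items. Optimism is stable, so within this class the gap between $d$ and $d^{9/8}$ is due to computation alone.

\paragraph{Related work}
Other positive results restrict the menus to be i.i.d.\ \citep{hanna} or diverse \citep{goyal}. For matroid semi-bandits, \citet{perrault} approximate only the uncertainty term of an index and treat its linear term exactly. Theorem~\ref{thm:wide} has a similar asymmetry, but our uncertainty term is not submodular, so their method does not apply to it. We use several known tools: gap-reweighted designs \citep{zhu}, determinant doubling \citep{awerbuch}, action centering \citep{greenewald}, the predictable debiasing weights of \citet{deshpande}, and data points as trial directions, as in sparse PCA \citep{chan}. Our notion of stability adapts that of stable compression schemes \citep{bousquet}.

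\section{Background}
We write $[n]=\{1,\dots,n\}$, and $w(A)=\sum_{i\in A}w_i$ for scalars or vectors $w_i$. For a positive semidefinite matrix $M$, we let $\norm{v}_M^2=v^\top Mv$. The notation $\tilde O$ hides powers of $\log(ndT)$.

\subsection{Contextual Matroid Bandits}
A vector $\ts\in\R^d$ with $\norm{\ts}\le1$ is fixed and unknown. In round $t\in[T]$, an adversary presents a \emph{menu}. This is a matroid of rank at most $m$ on a subset of $[n]$, given by an independence oracle, together with features $x_{t,i}\in\R^d$ such that $\norm{x_t(B)}\le1$ for every basis $B$. The menu may depend on $\ts$ and on everything that happened in earlier rounds. The agent plays a basis $A_t$ and observes $y_t$, where $y_t-\ip{\ts}{x_t(A_t)}$ is conditionally centered and $1$-sub-Gaussian. The regret is
\[R_T=\E\sum_{t=1}^T\max_{B}\ip{\ts}{x_t(B)-x_t(A_t)}.\]
Playing independent sets is a special case: add $m$ free items with zero features and truncate the matroid to rank $m$.

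We call an agent \emph{efficient} if it runs in time polynomial in $d,n,T$. We count arithmetic operations, random draws and independence queries, we treat convex quadratic programs of polynomial size as tractable, and we ignore rounding.

\subsection{Known Rates}
Table~\ref{tab} specializes the known bounds to menus with at most $n^m$ actions. For $m=1$, polynomial $n$ and large $T$, \citet{jin} shows that the minimax regret is $\min\{n,d\}^{1/4}\sqrt{dT}$ up to logarithms.

\begin{table}[h]
\centering
\caption{Regret divided by $\sqrt T$, up to logarithms, for $n\ge d$.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
\emph{Algorithm} & $m\le d$ & $m\ge d$ & \emph{Efficient?}\\ \hline
Optimism \citep{abbasi} & $d$ & $d$ & No\\
\citet{jin} & $d^{3/4}m^{1/4}$ & --- & No\\
Thompson sampling \citep{agrawal} & $d\,m^{1/2}$ & $d^{3/2}$ & Yes\\
Algorithm~\ref{alg:main} & $d^{3/4}m^{3/8}$ & $d^{9/8}$ & Yes\\ \hline
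\end{tabular}
\end{table}

\section{Finding Uncertain Bases}\label{sec:wide}
In this section we fix one menu, estimated item rewards $w\in\R^n$, and a scale $\varepsilon>0$. Let $G$ be a basis that maximizes $w(G)$. For each basis $B$, define
\[\Delta(B)=w(G)-w(B),\quad \omega(B)=1+\frac{\Delta(B)}\varepsilon,\quad c_B=x(B)-x(G),\quad \bar c_B=\frac{c_B}{\sqrt{\omega(B)}}.\]
If $M$ measures our uncertainty, a basis is worth exploring when $\norm{\bar c_B}_M$ is large. This norm is hard to maximize, but linear functions of $\bar c_B$ are not, as in convex matroid optimization \citep{onn}. Let $\Phi(v)=\max_B\ip v{\bar c_B}\ge0$.

\begin{lemma}\label{lem:lin}
For any $v\in\R^d$, a basis $B(v)$ that attains $\Phi(v)$ can be found with $O(n^2)$ runs of \textsc{Greedy}.
\end{lemma}

Ties are broken in favor of $G$ and otherwise lexicographically. It remains to choose the directions $v$.

\subsection{Gaussian Comparison}
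Define the \emph{transport cost}
\[W_M(B)=\min_{\text{bijections }\pi:G\to B}\ \sum_{i\in G}\norm{x_{\pi(i)}-x_i}_M.\]
If the swaps $i\mapsto\pi(i)$ could be made independently of each other, a random direction would gain from half of them, and would thus detect a large transport cost. In a general matroid the swaps interact. The next lemma gets around this. For rank one, it is the Sudakov--Fernique inequality.

\begin{lemma}\label{lem:comp}
Let $f(w)=\max_Bw(B)$. Let $Y,Z$ be centered Gaussian vectors with $\E(Y_i-Y_j)^2\le\E(Z_i-Z_j)^2$ for all items $i,j$. Then $\E f(w+Y)\le\E f(w+Z)$ for all $w$.
\end{lemma}

The hypothesis involves only pairs of items, not pairs of bases. This is where the submodularity of the rank function enters.

\subsection{An Approximation Routine}
Random directions succeed when the transport cost is large. When it is small and $c_B$ is long, the swaps must be aligned with $c_B$, so one of them is itself a good direction. Algorithm~\ref{alg:wide} tries both kinds.

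\begin{algo}[$\Wide(M)$, with failure probability $\delta$]\label{alg:wide}\leavevmode
\begin{enumerate}
\item Compute $B(g)$ for $\lceil72\log(1/\delta)\rceil$ independent draws $g\sim\cN(0,M)$.
\item For each ordered pair with $\norm{x_i-x_j}_M>0$, let $v_{ij}=M(x_i-x_j)/\norm{x_i-x_j}_M$. Keep $B(v_{ij})$ for the pair that maximizes $\Phi(v_{ij})$.
\item Among the bases from steps 1 and 2, output the basis $S$ with the largest $\norm{\bar c_S}_M$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:wide}
Let $\nu=\min\{72d,\,2\log(72n^m)\}$ and $\kappa=\sqrt{4\pi\nu}$. With probability at least $1-\delta$, the output $S$ of Algorithm~\ref{alg:wide} satisfies, for every basis $O$,
\[\frac{W_M(O)}{\sqrt{\omega(O)}}\le\kappa\norm{\bar c_S}_M\qquad\text{and}\qquad\norm{\bar c_O}_M^2\le\kappa\norm{\bar c_S}_M^2.\]
\end{theorem}

The norm is thus approximated within $\sqrt\kappa=\tilde O(\min\{m,d\}^{1/4})$. The proofs for this section are in Appendix~\ref{app:wide}.

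\section{An Efficient Algorithm for Adaptive Menus}
We may assume that $T\ge\max\{d,2\}$, as the bound below is otherwise trivial, and that $T=2^L$, by padding. Set
\begin{gather*}
h=\min\{n,d\},\qquad k=h(2L+8),\qquad \beta=32+2\log(2n^2T^4),\qquad \eta=\frac{\sqrt{k/\kappa}}{\beta},\\
\Xi=dL^3\beta\kappa^{3/2}\sqrt k,\qquad \varepsilon=\sqrt{\Xi/T},\qquad \delta=\frac1{2(k+1)T^3}.
\end{gather*}

\subsection{Tests in Hindsight}
Each round will produce a known matrix $\Sigma_t$ and an observation $b_t$ with conditional mean $\Sigma_t\ts$. Let
\[V_t=4dI+\sum_{u\le t}\Sigma_u,\qquad M_t=\eta V_t^{-1},\qquad \Pi_{s,t}=(I-M_s\Sigma_s)\cdots(I-M_t\Sigma_t),\]
with $\Pi_{s,s-1}=I$. The adversary can align the items of round $s$ with the noise of earlier rounds, but not with the noise of later ones. We therefore test a candidate $\theta$ on these items using only the rounds from $s$ on, through the statistic
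\[\xi_{s,t}(\theta)=\sum_{u=s}^t\Pi_{s,u-1}M_u(b_u-\Sigma_u\theta).\]
The \emph{tests of round $t$} are the linear inequalities
\begin{equation}\label{eq:test}
\ip{x_{s,i}-x_{s,j}}{\xi_{s,t}(\theta)}\le\beta\norm{x_{s,i}-x_{s,j}}_{M_s}
\end{equation}
for all $s\le t$ and all items $i,j$ of round $s$. Their width $\beta$ is logarithmic, where a confidence ellipsoid would need $\sqrt d$.

\subsection{The Algorithm}
\begin{algo}\label{alg:main}
Start with $\cC_0=[-1,1]^d$ and $\theta_0=0$. In round $t$, use the notation of Section~\ref{sec:wide} with $w_i=\ip{\theta_{t-1}}{x_{t,i}}$.
\begin{enumerate}
\item Let $S_0=\Wide(V_{t-1}^{-1})$.
\item Start with $U=I/T$ and an empty list. Repeatedly compute $S=\Wide(U^{-1})$. If $\norm{\bar c_S}_{U^{-1}}\le1$, stop. Otherwise append $S$ to the list and add $\bar c_S\bar c_S^\top$ to $U$.
\item Let $p_t$ give mass $1/(2\omega(S_0))$ to $S_0$, mass $1/(2k\,\omega(S))$ to each entry $S$ of the list, and the remaining mass to $G$. Let $\Sigma_t=\E_{B\sim p_t}[c_Bc_B^\top]$.
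\item Draw $B_t\sim p_t$ and a uniform sign $\sigma_t$. Play $B_t$ if $\sigma_t=1$ and $G$ otherwise. Let $b_t=2\sigma_ty_tc_{B_t}$.
\item Let $\cC_t$ be the set of points of $\cC_{t-1}$ that pass the tests of round $t$. If there are none, let $\cC_t=\cC_{t-1}$.
\item Let $\theta_t$ minimize $\cL_t(\theta)=\norm\theta_{V_t}^2-2\ip\theta{\sum_{u\le t}b_u}$ over $\cC_t$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:regret}
Algorithm~\ref{alg:main} is efficient, and against every adaptive adversary,
\[R_T=O\Big(\min\{n,d\}^{1/4}\min\{m,d\}^{3/8}\sqrt{dT}\,\log^3(nT)\Big).\]
In particular, $R_T=\tilde O(d^{9/8}\sqrt T)$.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. It splits the error of $\theta_{s-1}$ on the menu of round $s$ along dyadic times after $s$. Each piece is controlled either by the tests or by the later movement of the estimate. The regions $\cC_t$ are nested, so the total squared movement is $\tilde O(d)$ at every time scale. The squared errors of the two kinds sum to $\tilde O(d\kappa^2\eta)$ and $\tilde O(d\kappa h/\eta)$, and our $\eta$ balances them.

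For polylogarithmic $m$, Theorem~\ref{thm:regret} matches the lower bound of \citet{jin} up to logarithms. We now turn to large ranks.

\section{A Matching Lower Bound for Stable Agents}
To \emph{delete} an item from a menu is to restrict the matroid to the other items. The labels and the parameters $d,n,m,T$ are kept.

\begin{definition}
An agent is \emph{stable} if the following holds with $q=\mathrm{poly}(d,m,T)\sqrt n$. For any $t$, any random coins, and any menus and rewards in the first $t$ rounds, at most $q$ items of these menus can be marked so that deleting any unmarked items, with the same coins and rewards, leaves the first $t$ actions unchanged.
\end{definition}

A stable agent may read every item and remember every menu. With lexicographic tie-breaking, optimism and Thompson sampling are stable: mark the items that they play. So is any agent that accesses current and past menus through $\mathrm{poly}(d,m,T)$ linear optimizations.

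\begin{proposition}\label{prop:stable}
Algorithm~\ref{alg:main} is stable.
\end{proposition}

We use the bipartite planted clique conjecture \citep{brennan20}, with independently selected rows as in \citet{feldman}.

\begin{conjecture}\label{conj}
Fix $\gamma>0$. Consider a uniformly random binary matrix with $D$ columns and $D'=\mathrm{poly}(D)$ rows. In its planted version, we select $k_c\le D^{1/2-\gamma}$ columns at random, select each row independently with probability $p\le(D')^{-1/2-\gamma}$, and set to $1$ all entries whose row and column are both selected. For every randomized polynomial-time test between the two versions, the two error probabilities sum to more than $1/2$ for all large $D$.
\end{conjecture}

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. Fix $\gamma\in(0,1/20)$, an integer $a\ge3$, and an efficient stable agent. There is an integer $b$ such that for all large $d$, with $m=d$, $n=d^b$ and $T=d^a$, some $\ts$ and some adaptive adversary force
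\[R_T\ge d^{9/8-2\gamma}\sqrt T.\]
In every menu of this adversary, the actions are all the subsets of size $m$.
\end{theorem}

Since $a$ is arbitrary, the theorem also excludes bounds of the form $\tilde O(d\sqrt T)+\mathrm{poly}(d)$. The adversary hides a cluster of good items in a direction that is weakly correlated with the part of $\ts$ not yet learned. It renews the cluster before the rewards say more about this direction than a single member of the cluster would. Proposition~\ref{prop:stable} and Theorem~\ref{thm:lower} are proved in Appendices~\ref{app:stable} and~\ref{app:lower}.

\section{Discussion}
Regret $\tilde O(d^{9/8}\sqrt T)$ is attainable in polynomial time on every matroid, and under Conjecture~\ref{conj} no efficient stable agent has a better exponent. We have not proved the lower bound for unstable agents, such as those that choose their exploration directions by averaging over all the items. We also do not know whether the factor $m^{3/8}$ is optimal at intermediate ranks. Finally, Algorithm~\ref{alg:main} stores all past items, and it would be useful to know whether a small sketch of them is enough.

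\appendix
\section{Proof of Theorem~\ref{thm:wide}}\label{app:wide}
We first prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Consider the convex hull of the points $(\ip v{c_B},\Delta(B))\in\R^2$. Each of its vertices is found by \textsc{Greedy} with item weights $\ip v{x_i}\cos\phi+w_i\sin\phi$, for all $\phi$ in some open interval. The order of the items changes at only $O(n^2)$ angles, so $O(n^2)$ runs list all the vertices. For $\tau\ge0$, the set $\{(y,z):z\ge0,\ y\le\tau\sqrt{1+z/\varepsilon}\}$ is convex. Hence $\Phi(v)$ is attained at $G$ or at a vertex.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Adding a constant to all the weights adds a fixed multiple of this constant to $f$. For $w\ge0$, the correctness of \textsc{Greedy} gives
\[f(w)=\int_0^\infty\operatorname{rank}\{i:w_i>\tau\}\,d\tau.\]
The rank is submodular, so $f(w\vee w')+f(w\wedge w')\le f(w)+f(w')$ for all $w,w'$. Both properties survive convolution with a Gaussian density, and $f$ is a uniform limit of such convolutions. We may thus assume that $f$ is smooth, with bounded first and second derivatives. Its Hessian $H$ then satisfies $H\mathbf 1=0$ and $H_{ij}\le0$ for $i\ne j$, which means that
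\[H=\sum_{i<j}|H_{ij}|(e_i-e_j)(e_i-e_j)^\top.\]
Take $Y$ and $Z$ independent and interpolate as in \citet{chatterjee}. By Gaussian integration by parts,
\[\frac{d}{d\tau}\E f\big(w+\sqrt\tau Z+\sqrt{1-\tau}\,Y\big)=\frac12\sum_{i<j}\E|H_{ij}|\,\big(\E(Z_i-Z_j)^2-\E(Y_i-Y_j)^2\big)\ge0,\]
where $H$ is evaluated at the interpolated point.
\end{proof}

\begin{fact}[Kantorovich--Rubinstein duality]\label{fact}
For every basis $O$, there is $\varphi\in\R^n$ such that $\varphi(O)-\varphi(G)=W_M(O)$ and $|\varphi_i-\varphi_j|\le\norm{x_i-x_j}_M$ for all items $i,j$.
\end{fact}

We will also use the following consequence of the AM--GM inequality. For all $y\in\R$,
\begin{equation}\label{eq:amgm}
y\sqrt{\omega(B)}\le\varepsilon+\Delta(B)+y^2/(4\varepsilon).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:wide}] We prove the two inequalities in turn.
\paragraph{Transport cost}
Fix $O$ and $\tau>0$. Take $\varphi$ from Fact~\ref{fact}, $g\sim\cN(0,M)$ and $\gamma\sim\cN(0,1)$. Lemma~\ref{lem:comp} applies to $Y_i=\tau\gamma\varphi_i$ and $Z_i=\tau\ip g{x_i}$. Since $Y(G)$ and $Z(G)$ are centered, it gives
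\begin{align*}
\E\max_B\big[\tau\ip g{c_B}-\Delta(B)\big]&\ge\E\max_B\big[\tau\gamma(\varphi(B)-\varphi(G))-\Delta(B)\big]\\
&\ge\tau W_M(O)/\sqrt{2\pi}-\Delta(O),
\end{align*}
where we chose $B=O$ when $\gamma>0$ and $B=G$ otherwise. Let $\Psi=\E\Phi(g)^2$. By \eqref{eq:amgm}, the left-hand side is at most $\varepsilon+\tau^2\Psi/(4\varepsilon)$. Dividing by $\tau$ and optimizing over $\tau$ yields
\begin{equation}\label{eq:width}
W_M(O)^2\le2\pi\,\omega(O)\Psi.
\end{equation}

Write $g=M^{1/2}g_0$ with $g_0$ standard. As a function of $g_0$, $\Phi$ is Lipschitz with constant $\lambda=\max_B\norm{\bar c_B}_M$, and $\Psi\ge\lambda^2/2$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}(\Phi^2)\le4\lambda^2\Psi\le8\Psi^2$. By the Paley--Zygmund inequality, $\Phi(g)^2\ge\Psi/2$ with probability at least $1/36$.

Moreover, except with probability $1/72$, we have $\ip g{\bar c_B}\le\sqrt\nu\norm{\bar c_B}_M$ for all $B$. This follows from Markov's inequality for $\norm{g_0}^2$ if $\nu=72d$, and from a union bound over the bases otherwise. So each draw satisfies $\Psi\le2\nu\norm{\bar c_{B(g)}}_M^2$ with probability at least $1/72$, and some draw does so with probability at least $1-\delta$. With \eqref{eq:width}, this proves the first inequality for all $O$.

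\paragraph{Norm}
Expand $c_O$ along an optimal bijection $\pi$. Then
\[\norm{c_O}_M^2=\sum_{i\in G}\ip{M(x_{\pi(i)}-x_i)}{c_O}\le W_M(O)\sqrt{\omega(O)}\,\max_{i,j}\Phi(v_{ij}).\]
By Cauchy--Schwarz, $\Phi(v_{ij})\le\norm{\bar c_{B(v_{ij})}}_M$, so the maximum is at most $\norm{\bar c_S}_M$. Divide by $\omega(O)$ and apply the first inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
Let $\cF_t$ contain everything up to step 3 of round $t$, so that $\Sigma_t$, $V_t$ and $M_t$ are $\cF_t$-measurable. Let $\zeta_t=b_t-\Sigma_t\ts$. Given $\cF_t$ and $B_t$, the variable $2\sigma_ty_t$ has mean $\ip\ts{c_{B_t}}$ and second moment at most $8$. Hence
\begin{equation}\label{eq:noise}
\E[\zeta_t\mid\cF_t]=0,\qquad\E[\zeta_t\zeta_t^\top\mid\cF_t]\preceq8\Sigma_t.
\end{equation}
Since $\beta\ge2L+8$, we have $\eta\le d$ and $M_t\preceq I/4$. Also $\norm{c_B}\le2$, so $\norm{c_B}_{M_t}\le1$, $\tr\Sigma_t\le4$ and $\Sigma_t^{1/2}M_t\Sigma_t^{1/2}\preceq I$. Finally, $\tr(V_{t-1}^{-1}\Sigma_t)\le1$, so
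\begin{equation}\label{eq:pot}
\sum_{t\le T}\tr(V_{t-1}^{-1}\Sigma_t)\le2\log\frac{\det V_T}{\det V_0}\le\Lambda:=2d\log(1+T).
\end{equation}
For the menu of round $s$, define the seminorm $|v|_s=\max_B|\ip v{\bar c_B}|$. We need four lemmas.

\begin{lemma}[Design]\label{lem:design}
The list in step 2 has fewer than $k$ entries, and $\E_{B\sim p_s}\Delta(B)\le\varepsilon$. If all calls to \Wide{} in round $s$ succeed, then for all $O$ and $v$,
\[\frac{W_{M_s}(O)^2}{\omega(O)}\le2\kappa^2\eta\tr(V_{s-1}^{-1}\Sigma_s),\qquad|v|_s^2\le2\kappa k\norm v_{\Sigma_s}^2+\frac\kappa T\norm v^2.\]
\end{lemma}
\begin{proof}
Each entry more than doubles $\det U$, and the vectors $\bar c_B$ span at most $h$ dimensions. With $k$ entries we would get $2^k\le(1+4kT/h)^h$. This means $256T^2\le1+4(2L+8)T$, which is false. So $p_s$ is a distribution, and the bound on the gap follows from $\Delta(B)/\omega(B)\le\varepsilon$. For the final value of $U$, we have
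\[\Sigma_s=\tfrac12\bar c_{S_0}\bar c_{S_0}^\top+\tfrac1{2k}(U-I/T).\]
The first inequality follows from Theorem~\ref{thm:wide} for $S_0$ and from $M_s\preceq\eta V_{s-1}^{-1}$. For the second, Theorem~\ref{thm:wide} and the stopping rule give $\norm{\bar c_O}_{U^{-1}}^2\le\kappa$ for all $O$, so $|v|_s^2\le\kappa\norm v_U^2$.
\end{proof}

Algorithm~\ref{alg:main} is therefore efficient. Each round makes at most $k+1$ calls to \Wide{} and solves a quadratic program with at most $2d+n^2T^2$ constraints.

\begin{lemma}[Validity]\label{lem:valid}
With probability at least $1-1/(2T^2)$, $\ts$ passes every test.
\end{lemma}
\begin{proof}
Let $v$ be $\cF_u$-measurable, with $|\ip v{c_B}|\le1/2$ for all bases of round $u$, and let $X=\ip v{b_u}$. Then $|X|\le|y_u|$, and since $y^2\le0.55e^{|y|}$,
\[e^X\le1+X+\tfrac12X^2e^{|X|}\le1+X+1.1\ip v{c_{B_u}}^2e^{2|y_u|}.\]
Given $\cF_u$, $B_u$ and $\sigma_u$, the mean of $e^{2|y_u|}$ is at most $2e^2\cosh2<56$. Thus
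\begin{equation}\label{eq:mgf}
\E\big[e^{\ip v{\zeta_u}}\mid\cF_u\big]\le\exp\big(62\norm v_{\Sigma_u}^2\big).
\end{equation}

Fix a test with $x_{s,i}\ne x_{s,j}$, and let $z$ be $x_{s,i}-x_{s,j}$ rescaled so that $\norm z_{M_s}=1/2$. Put $z_u=\Pi_{s,u}^\top z$ and $v_u=M_uz_{u-1}$. Then $v_u$ is $\cF_u$-measurable, $z_u=z_{u-1}-\Sigma_uv_u$, and $\ip z{\xi_{s,t}(\ts)}=\sum_{u=s}^t\ip{v_u}{\zeta_u}$. Using $\Sigma_uM_u\Sigma_u\preceq\Sigma_u$,
\[\norm{z_u}_{M_u}^2\le\norm{z_{u-1}}_{M_u}^2-\norm{v_u}_{\Sigma_u}^2.\]
The matrices $M_u$ decrease, so $\sum_u\norm{v_u}_{\Sigma_u}^2\le1/4$ and $|\ip{v_u}{c_B}|\le\norm{z_{u-1}}_{M_u}\le1/2$. By \eqref{eq:mgf} and the supermartingale property, $\E\exp\ip z{\xi_{s,t}(\ts)}\le e^{16}$. The test therefore fails with probability at most $e^{16-\beta/2}=1/(2n^2T^4)$, and there are at most $n^2T^2$ tests.
\end{proof}

Let $\mathcal E$ be the event that $\ts$ passes every test and every call to \Wide{} succeeds. Then $\Pr(\mathcal E^c)\le T^{-2}$.

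\begin{lemma}[Dissipation]\label{lem:diss}
On $\mathcal E$, for all $t\le T$ and $v\in\R^d$,
\[\sum_{s\le\min\{t+1,T\}}|\Pi_{s,t}v|_s^2\le\frac{5\kappa k}\eta\norm v_{V_t}^2.\]
\end{lemma}
\begin{proof}
Let $e_s=\Pi_{s,t}v$, so that $e_{t+1}=v$ and $e_s=(I-M_s\Sigma_s)e_{s+1}$. For $s\le t$, expanding the square gives
\[\norm{e_s}_{V_s}^2\le\norm{e_{s+1}}_{V_s}^2-\eta\norm{e_{s+1}}_{\Sigma_s}^2.\]
Also $\norm{e_s}_{\Sigma_s}\le\norm{e_{s+1}}_{\Sigma_s}$, because $\Sigma_s^{1/2}e_s=(I-\Sigma_s^{1/2}M_s\Sigma_s^{1/2})\Sigma_s^{1/2}e_{s+1}$. Summing backward and using $V_{s-1}\preceq V_s$, we obtain
\[\eta\sum_{s\le t}\norm{e_s}_{\Sigma_s}^2\le\norm v_{V_t}^2\qquad\text{and}\qquad4d\max_s\norm{e_s}^2\le\norm v_{V_t}^2.\]
For $s=t+1$, we have $\eta\norm v_{\Sigma_{t+1}}^2\le4d\norm v^2\le\norm v_{V_t}^2$. Insert these three bounds in the second inequality of Lemma~\ref{lem:design}.
\end{proof}

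\begin{lemma}[Movement]\label{lem:move}
For $0\le j\le L$, let
\[D_j=\norm{\ts-\theta_T}_{V_T}^2+\sum_{0\le t<T,\ 2^j\mid t}\norm{\theta_{t+2^j}-\theta_t}_{V_t}^2.\]
Then $\E D_j=O(dL)$.
\end{lemma}
\begin{proof}
Let $l_t=\cL_t(\theta_t)-\cL_t(\ts)$. Since $\theta_s$ minimizes a quadratic over a convex set,
\begin{equation}\label{eq:sc}
\cL_s(\theta)\ge\cL_s(\theta_s)+\norm{\theta-\theta_s}_{V_s}^2\qquad\text{for all }\theta\in\cC_s.
\end{equation}
Fix $s<t$ and let $e=\theta_t-\ts$. As $\theta_t\in\cC_s$, inequality \eqref{eq:sc} gives
\[l_t-l_s\ge\norm{\theta_t-\theta_s}_{V_s}^2+\norm e_{V_t-V_s}^2-2\sum_{s<u\le t}\ip e{\zeta_u}.\]
For $u\ge s$, define $U_u=V_u-V_s/2$ and $Z_u=V_s(\theta_s-\ts)/2+\sum_{s<u'\le u}\zeta_{u'}$. The right-hand side above equals
\[\tfrac12\norm{\theta_t-\theta_s}_{V_s}^2+\norm{Z_s}_{U_s^{-1}}^2+\norm e_{U_t}^2-2\ip e{Z_t},\]
and the last two terms sum to at least $-\norm{Z_t}_{U_t^{-1}}^2$. The matrices $U_u$ are $\cF_u$-measurable and increasing, with $U_u\succeq V_u/2$. By \eqref{eq:noise},
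\[\E\norm{Z_u}_{U_u^{-1}}^2\le\E\norm{Z_{u-1}}_{U_{u-1}^{-1}}^2+16\,\E\tr(V_u^{-1}\Sigma_u).\]
Hence
\[\tfrac12\E\norm{\theta_t-\theta_s}_{V_s}^2\le\E[l_t-l_s]+16\,\E\sum_{s<u\le t}\tr(V_u^{-1}\Sigma_u).\]
Sum this over consecutive multiples of $2^j$, and use \eqref{eq:pot} and $l_0\ge-4d$. With $X=l_T+\norm{\ts-\theta_T}_{V_T}^2$, we get
\[\tfrac12\E D_j\le\E X+4d+16\Lambda.\]
On $\mathcal E$ we have $\ts\in\cC_T$, so $X\le0$ by \eqref{eq:sc}. In all cases $\norm{\theta_T}\le\sqrt d$ and $V_T\preceq8TI$, so $X\le O(dT)+4\sqrt d\,\norm{\sum_tb_t}$. This upper bound has second moment $O(d^2T^2)$. By Cauchy--Schwarz, $\E X\le O(dT)\sqrt{\Pr(\mathcal E^c)}=O(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $E_s=|\ts-\theta_{s-1}|_s$. We bound these errors and then the regret.

\paragraph{Estimation error}
Work on $\mathcal E$ and fix $s\ge2$. Let $t_j=2^j\lceil(s-1)/2^j\rceil$. Then $t_0=s-1$, $t_L=T$ and $t_{j+1}\in\{t_j,t_j+2^j\}$. Telescoping the vectors $\Pi_{s,t_j}(\ts-\theta_{t_j})$ gives
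\begin{equation}\label{eq:chain}
\begin{split}
\ts-\theta_{s-1}={}&\sum_{j<L}(\Pi_{s,t_j}-\Pi_{s,t_{j+1}})(\ts-\theta_{t_{j+1}})\\
&+\sum_{j<L}\Pi_{s,t_j}(\theta_{t_{j+1}}-\theta_{t_j})+\Pi_{s,T}(\ts-\theta_T).
\end{split}
\end{equation}

The tests control the first sum. Indeed, $\sum_{u=s}^t\Pi_{s,u-1}M_u\Sigma_u=I-\Pi_{s,t}$, so
\[\xi_{s,t}(\theta)-\xi_{s,t}(\ts)=(I-\Pi_{s,t})(\ts-\theta).\]
Both $\ts$ and $\theta_{t_{j+1}}$ satisfy \eqref{eq:test} for $t=t_j$ and for $t=t_{j+1}$. (For $t=s-1$, the statistic is zero.) Each term $v$ of the first sum thus satisfies $|\ip zv|\le4\beta\norm z_{M_s}$ for every difference $z$ of two features of round $s$. Summing along an optimal bijection gives $|\ip{c_O}v|\le4\beta W_{M_s}(O)$ for all $O$. By Lemma~\ref{lem:design},
\[|v|_s^2\le32\beta^2\kappa^2\eta\tr(V_{s-1}^{-1}\Sigma_s).\]

For the $j$th term of the second sum, group the rounds $s$ by their value of $t_j$, which determines $t_{j+1}$. By Lemma~\ref{lem:diss}, the squared seminorms of this term sum over $s$ to at most $5\kappa kD_j/\eta$. The same bound, with $D_L$, holds for the last term of \eqref{eq:chain}.

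There are $2L+1$ terms in \eqref{eq:chain}. By Cauchy--Schwarz and \eqref{eq:pot}, on $\mathcal E$,
\[\sum_{s=2}^TE_s^2\le(2L+1)\Big(32L\beta^2\kappa^2\eta\Lambda+\frac{5\kappa k}\eta\sum_{j=0}^LD_j\Big).\]
Our choice of $\eta$ gives $\beta^2\kappa^2\eta=\kappa k/\eta=\beta\kappa^{3/2}\sqrt k$. By Lemma~\ref{lem:move}, the right-hand side has expectation $O(\Xi)$.

\paragraph{Regret}
In round $s$, every basis satisfies $|\ip\ts{c_B}+\Delta(B)|\le E_s\sqrt{\omega(B)}$. By \eqref{eq:amgm},
\[\ip\ts{c_B}\le\varepsilon+\frac{E_s^2}{4\varepsilon}\qquad\text{and}\qquad-\ip\ts{c_B}\le\varepsilon+2\Delta(B)+\frac{E_s^2}{4\varepsilon}.\]
Given $\cF_s$, the expected regret of the round is
\[\max_O\ip\ts{c_O}-\tfrac12\E_{B\sim p_s}\ip\ts{c_B}\le3\varepsilon+E_s^2/\varepsilon,\]
where we used the bound on the gap from Lemma~\ref{lem:design}. It is also at most $2$. Therefore
\[R_T\le2+3\varepsilon T+O(\Xi/\varepsilon)+2T\Pr(\mathcal E^c)=O(\sqrt{\Xi T}).\]
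Finally, $\sqrt\Xi=O(\sqrt d\,h^{1/4}\nu^{3/8}\log^{9/4}(nT))$ and $\nu=O(\min\{m,d\}\log(nT))$.
\end{proof}

\section{Proof of Proposition~\ref{prop:stable}}\label{app:stable}
\begin{proof}
In each round, mark the items of $G$. For each call to \Wide, mark the bases of step 1, and the winning pair of step 2 with its basis. If the tests leave no feasible point, Helly's theorem gives at most $d+1$ constraints that are already infeasible. By the KKT conditions and Carath\'eodory's theorem, at most $d$ constraints of $\cC_t$ already have $\theta_t$ as their minimizer. Mark the two items of every test among these constraints. In total, $\mathrm{poly}(d,m,T)$ items are marked.

Now delete some unmarked items and follow the computation by induction. Each maximization has fewer competitors and the same winner. So $p_t$, $\Sigma_t$, $b_t$ and the surviving tests do not change. Feasible systems stay feasible, infeasible systems stay infeasible, and $\theta_t$ does not change. Hence the actions do not change.
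\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The notation of this section is independent of that of Algorithm~\ref{alg:main}. Asymptotics are as $d\to\infty$, and the constant $b$ is chosen at the end. Set
\begin{gather*}
\ell=\log d,\qquad k_c=\lfloor d^{1/2-2\gamma}\rfloor,\qquad\alpha_0=\frac{\sqrt{k_c}}{2\ell\sqrt d},\qquad\alpha=\frac{\alpha_0}{\sqrt{1+\alpha_0^2}}=\Theta\Big(\frac{d^{-1/4-\gamma}}\ell\Big),\\
J=\lceil3/\alpha\rceil,\qquad\rho=J^{-1/2},\qquad N=d^{10},\qquad K=n/N,\qquad p=2d/N,\qquad r=d/\sqrt T.
\end{gather*}

\paragraph{The adversary}
Draw $\ts\sim\cN(0,I/(4d))$, and let the reward noise be standard Gaussian. There are $J$ phases of $\lfloor T/J\rfloor$ rounds, with one menu per phase. Any remaining rounds have zero features.

Suppose that at the start of phase $j$, given the agent's coins and all earlier menus, rewards and directions $u_1,\dots,u_{j-1}$, the law of $\ts$ is $\cN(\bar\theta_j,\Gamma_j/(4d))$. The adversary sets
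\[g_j=2\sqrt d\,\Gamma_j^{-1/2}(\ts-\bar\theta_j),\qquad u_j=\rho g_j+\sqrt{1-\rho^2}\,g_j',\]
with a fresh $g_j'\sim\cN(0,I)$. The items form $K$ fixed groups of size $N$. One group, chosen uniformly, is \emph{special}, and each of its items is \emph{planted} independently with probability $p$. With independent $z_i\sim\cN(0,I)$, the features are
\[x_i=\frac{z_i+\alpha u_j\mathbb I\{i\text{ is planted}\}}{\ell\sqrt T}.\]
The menu depends on $\ts$ only through $u_j$, and both $u_j$ and the rewards are linear Gaussian observations. So the conditional law of $\ts$ stays Gaussian, with $\Gamma_1=I$ and
\begin{equation}\label{eq:prec}
\Gamma_{j+1}^{-1}=\frac{\Gamma_j^{-1}}{1-\rho^2}+\frac1{4d}\sum_{t\text{ in phase }j}x(A_t)x(A_t)^\top.
\end{equation}

Let $\mathcal G$ be the event that the following hold in every phase:
\begin{enumerate}
\item[(i)] $\norm\ts\le1$ and $\norm{u_j}\le2\sqrt d$;
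\item[(ii)] $\norm{z(A)}\le d\ell$ for every set $A$ of $d$ items;
\item[(iii)] at least $d$ items are planted;
\item[(iv)] $\big|\ip{u_j}\ts-\rho\tr(\Gamma_j^{1/2})/(2\sqrt d)\big|\le\rho\sqrt d/20$.
\end{enumerate}
Conditions (i)--(iii) fail with probability $e^{-\Omega(d)}$, by Gaussian and binomial tail bounds and a union bound over $n^d$ sets. The quantity in (iv) has second moment at most $2$, since $\E\norm{\bar\theta_j}^2\le1/4$ and $\Gamma_j\preceq I$. By Chebyshev's inequality, (iv) fails in some phase with probability $O(J^2/d)=o(1)$.

On $\mathcal G$, all actions have norm at most $1$, because $T\ge d^3$. Actions that avoid the special group have norm at most $r$. To respect the norm constraints always, we replace a parameter or a menu that violates them by zeros. This changes nothing on $\mathcal G$, and regret is nonnegative elsewhere, so we analyze the unmodified process.

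The \emph{shadow run} of phase $j$ starts from the true history and uses the same $\ts$, coins and reward noise, but the special group of this phase is deleted. The agent \emph{deviates} in phase $j$ if some action differs from that of the shadow run. Let $\pi_j$ be the probability of this event. The theorem follows from the next two lemmas, by averaging over $\ts$.

\begin{lemma}
If $\sum_j\pi_j\le1/2$ and $d$ is large, the expected regret is at least $d^{9/8-2\gamma}\sqrt T$.
\end{lemma}
\begin{proof}
With probability at least $1/2-o(1)$, $\mathcal G$ holds and the agent never deviates. Every action then has norm at most $r$, and hence mean reward at most $r$. By \eqref{eq:prec},
\[\tr\Gamma_j^{-1}\le(1-1/J)^{-J}(d+d/4)\le5d.\]
Thus $\tr\Gamma_j^{1/2}\ge\tr\Gamma_j\ge d/5$, and (iv) gives $\ip{u_j}\ts\ge\rho\sqrt d/20$. A set of $d$ planted items has mean reward at least $r(\alpha\rho\sqrt d/(20\ell)-1)$. The total regret is therefore
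\[\Omega\big(Tr\alpha^{3/2}\sqrt d/\ell\big)=\Omega\big(d^{9/8-3\gamma/2}\ell^{-5/2}\sqrt T\big).\qedhere\]
\end{proof}

\begin{lemma}
Under Conjecture~\ref{conj}, if $b$ is large enough, then $\sum_j\pi_j\le1/2$ for all large $d$.
\end{lemma}
\begin{proof}
We build a polynomial-time test for matrices with $d+1$ columns, $20JN$ rows and planting parameters $k_c$ and $p$. Conjecture~\ref{conj} covers these parameters.

\paragraph{Making the rows Gaussian}
We first use the transformation of \citet{ma}. Let $P_1$ be $\cN(1/\ell,1)$ conditioned on its density ratio to $\cN(0,1)$ being at most $3/2$. The conditioning removes mass $e^{-\Omega(\ell^2)}$, so $P_0=2\cN(0,1)-P_1$ is a probability law. Replace each $1$ by a sample from $P_1$ and each $0$ by a sample from $P_0$. Up to total variation $o(1)$, unselected rows are now $\cN(0,I)$ and selected rows are $\cN(w,I)$, for a vector $w$ of norm $\sqrt{k_c}/\ell$.

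Split the rows into $10J$ blocks of $2N$ rows, and assign ten blocks to each phase. For each block, draw a uniform orthogonal matrix $O$ and a $\chi$ variable with $d+1$ degrees of freedom. Let $\tau=\min\{1,\chi/(2\sqrt d)\}$. Replace each row $v$ of the block by $\tau Ov+\sqrt{1-\tau^2}\,v'$, with a fresh $v'\sim\cN(0,I)$. Up to total variation $o(1)$, the blocks of a planted matrix are now independent, and each has its own mean vector $w\sim\cN(0,\alpha_0^2I)$. For an unplanted matrix, all rows are exactly i.i.d.\ $\cN(0,I)$.

\paragraph{Simulating a shadow run}
For a block assigned to phase $j$, the test draws its own $\ts$, and simulates the earlier phases and the shadow run of phase $j$. Let $\cH$ consist of the coins, the earlier menus, rewards and directions, the position of the special group, the other groups of phase $j$, and the shadow rewards. Given $\cH$ and the features of the special group, one can decide whether the agent deviates: replay it on the full menu with the shadow rewards, until an action differs. It is thus enough to sample the special group from its law given $\cH$.

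Given $\cH$, we have $g_j\sim\cN(\mu,C)$, where $\mu$ and $C$ are computed by Bayes' rule. If $a_t$ are the feature vectors of the shadow actions, then
\[C^{-1}=I+\frac1{4d}\sum_t\Gamma_j^{1/2}a_ta_t^\top\Gamma_j^{1/2}.\]
Hence, given $\cH$,
\begin{equation}\label{eq:target}
u_j\sim\cN(\rho\mu,F^2),\qquad F=\big(I-\rho^2(I-C)\big)^{1/2}.
\end{equation}

We claim that $\mu$ is short. We have $\E e^{\norm{g_j}^2/4}=2^{d/2}$, while
\[\E\big[e^{\norm{g_j}^2/4}\mid\cH\big]\ge\det(I-C/2)^{-1/2}e^{\norm\mu^2/4}.\]
Since $\det(2I-C)\le e^{\tr(I-C)}$, it follows that
\[\E\exp\big(\norm\mu^2/4-\tr(I-C)/2\big)\le1.\]
Under (ii), $\tr(I-C)\le d/(4J)$. By Markov's inequality, $\norm\mu^2\le d/J$ except with probability $e^{-\Omega(d/J)}$. In that case,
\begin{equation}\label{eq:short}
\norm{\rho F^{-1}\mu}\le\sqrt{2d}/J\le\alpha\sqrt d/2.
\end{equation}

\paragraph{The test}
Try each of the first $N$ rows of the block as a \emph{hint} $h$. Skip the hint if $\alpha\norm h<\norm{\rho F^{-1}\mu}$. Otherwise, find a $d\times(d+1)$ matrix $Q$ with orthonormal rows such that
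\[Q(\alpha h)=\rho F^{-1}\mu.\]
To do so, rotate $\alpha h$ so that its first $d$ coordinates equal the target, and drop the last coordinate. Map each of the last $N$ rows $v$ of the block to
\[FQv+(I-F^2)^{1/2}v',\]
with a fresh $v'\sim\cN(0,I)$. Use these vectors, divided by $\ell\sqrt T$, as the special group. The test answers ``planted'' if the agent deviates for some block and some hint.

\paragraph{Planted matrices}
Except with probability $e^{-2d}$, one of the first $N$ rows of the block is selected. Let $h$ be the first such row. Then $h=w+\cN(0,I)$, so given $h$ we have $w/\alpha\sim\cN(\alpha h,I)$. Also $\norm h\ge\sqrt d/2$ except with probability $e^{-\Omega(d)}$, and then \eqref{eq:short} shows that this hint is not skipped.

Given $\cH$ and $h$, the vector $u=FQw/\alpha$ has exactly the law \eqref{eq:target}. The mapped rows are independent standard Gaussian vectors, each shifted by $\alpha u$ with probability $p$. The group therefore has the correct conditional law, and the block produces a deviation with probability at least $\pi_j-e^{-\Omega(d/J)}$. The blocks are independent. If $\sum_j\pi_j>1/2$, the test answers ``planted'' with probability at least $1-e^{-5}-o(1)$.

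\paragraph{Unplanted matrices}
Given $\cH$ and a hint that is not skipped, the mapped rows are i.i.d.\ $\cN(0,I)$. So the probability of a deviation for this hint is at most its probability when the special group of phase $j$ is drawn like all the other groups. In that experiment, the position of the special group is uniform and independent of the run on the full menu.

By stability, the agent deviates only if the special group contains one of the $q$ items marked for this run. This has probability at most $q/K$. By a union bound, the test answers ``planted'' with probability at most
\[10JNq/K=\mathrm{poly}(d)/\sqrt n,\]
where the polynomial does not depend on $b$. This is $o(1)$ once $b$ is large enough.

For any large $d$ with $\sum_j\pi_j>1/2$, the two error probabilities of the test would sum to less than $1/2$, contradicting Conjecture~\ref{conj}.
\end{proof}

\end{document}
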